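\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Net}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\gnef}{g_{\mathrm{nef}}}
\newcommand{\gper}{g_{\mathrm{per}}}

\title{The Minimax Optimality Gap of Online Data Poisoning Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online poisoning attacker rewrites a training stream without knowing the distribution behind it. Zhang, Zhu and Lessard bounded the resulting suboptimality by $O((1-\gamma)^{-2}\sqrt{N/n})$, for discount factor $\gamma$, support size $N$ and $n$ clean samples. We determine it up to a universal constant. Against victims with $M$ possible models, the minimax gap at confidence $1-\delta$ has order
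\[
\frac{\gamma\Delta}{1-\gamma}\,\min\left\{1,\ \sqrt{\frac{\min\{N,\ln M\}+\ln(1/\delta)}{n}}\right\},
\]
where $\Delta$ is the largest effect of a clean item on one running cost. This holds for every $n$ and $\gamma$, with no hidden logarithm. For continuous victims a covering number replaces $M$, and the data distribution is arbitrary. We also show that planning with the empirical distribution can miss this rate by a polynomial factor.
\end{abstract}

\section{Problem Statement}\label{sec:problem}

A learner that trains on a live stream is exposed to anyone who can edit the stream. A defender might hope that a long attack is hard to plan without extensive knowledge of the clean data. To assess that hope, one needs to know how many clean samples a near-optimal attack requires.

Zhang, Zhu and Lessard~\cite{zzl} posed this question in the language of stochastic control. Suppose the data distribution has $N$ atoms, costs lie in $[0,C_{\max}]$, and the attacker plans with the empirical distribution of $n$ samples. Their main theorem states that, with probability at least $1-\delta$, the attacker's excess cost from every state is at most
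\begin{equation}\label{eq:old}
\frac{2\gamma C_{\max}}{(1-\gamma)^2}\sqrt{\frac1{2n}\ln\frac{2^{N+1}}{\delta}}.
\end{equation}
This is informative only when $n$ exceeds about $N/(1-\gamma)^2$, and it says nothing about continuous data.

We replace~\eqref{eq:old} by matching upper and lower bounds. A short argument removes one factor of $1/(1-\gamma)$ for the same attack. Our main result, Theorem~\ref{thm:main}, then removes $N$: a different attack pays only for the logarithm of the number of victim models, at every sample size and horizon. Theorem~\ref{thm:lower} shows that no attack improves on the smaller of these two bounds by more than a constant factor.

We use the threat model of~\cite{zzl}, which has three parties.
\begin{itemize}[leftmargin=*]
\item The \textbf{environment} emits i.i.d.\ items $z_0,z_1,\ldots\in\Z$ with law $P$.
\item The \textbf{victim} holds a model $\theta_t\in\Theta$. When it receives an item $a_t$, it moves to $\theta_{t+1}=f(\theta_t,a_t)$.
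\item The \textbf{attacker} sees $z_t$, forwards any $a_t\in\Z$ in its place, and pays $g(\theta_t,z_t,a_t)$. It knows $f$, $g$, $\theta_0$, the stream so far, and $n\ge1$ independent pre-attack samples from $P$. It knows neither $P$ nor the future items.
\end{itemize}
The usual cost is $g(\theta,z,a)=\lambda\gnef(\theta)+\gper(z,a)$, a nefarious cost plus a perturbation cost. Our upper bounds allow general $g$. Our lower bounds use this additive form.

\section{Related Work}

Wang and Chaudhuri~\cite{wc} attack online learners with the whole stream known in advance. Margiotta, Goldt and Sanguinetti~\cite{mgs} study the control formulation of~\cite{zzl} in a teacher-student model. Our subject is the statistical cost of not knowing $P$.

The attacker's problem is a Markov decision process (MDP) with \textbf{exogenous inputs}. Regret bounds for such MDPs in~\cite{wan,maran} grow with the size or effective dimension of the input space. The closest result to ours is due to Pla, Richard, Abeille and Perchet~\cite{pla}. Write $H=1/(1-\gamma)$. For finite MDPs with known dynamics and i.i.d.\ contexts, they find an $\epsilon$-optimal policy from $\tilde O(H^3/\epsilon^2)$ samples, whatever the number of contexts. They also prove a matching lower bound, in which the context drives the transition. In poisoning, the attacker overwrites the item before the victim sees it, so that lower bound does not apply. For finite spaces and costs in $[0,1]$, the sample complexities compare as follows.
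\begin{center}
\begin{tabular}{lll}
\toprule
 & samples for gap $\epsilon$ & range\\
\midrule
Zhang et al.~\cite{zzl} & $O\big(H^4(N+\ln\frac1\delta)/\epsilon^2\big)$ & $\epsilon\le H$\\
Pla et al.~\cite{pla} & $\tilde O\big(H^3/\epsilon^2\big)$ & $\epsilon\le1$\\
This paper & $\Theta\big(H^2(\min\{N,\ln M\}+\ln\frac1\delta)/\epsilon^2\big)$ & $\epsilon\le cH$\\
\bottomrule
\end{tabular}
\end{center}
Here $\gamma\ge1/2$, $\delta\le1/8$, and $c>0$ is a universal constant.

Inputs that affect only costs also arise in reinforcement learning with reward lookahead~\cite{merlis} and in metrical task systems. For the latter, Coester and Tudose~\cite{ct} compute a near-optimal average-cost policy in polynomial time. Their sample size is linear in the number of states and depends on the diameter of the space. A poisoning attack can be irreversible, so we have no diameter to use.

Bounds on \textbf{model mismatch} go back to the simulation lemma~\cite{ks}. Zhou, Song and Y\"uksel~\cite{zsy} bound the loss by the model error tested on value functions, and derive Wasserstein and parametric rates under regularity conditions on the dynamics. Our Proposition~\ref{prop:sim} is this standard argument combined with one observation about poisoning. Limit theorems for empirical dynamic programming appear in~\cite{cim}.

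The proof of Theorem~\ref{thm:main} borrows several ideas. The passage from minimax to Bayes risk is Wald's~\cite{wald}, and the fact that information cannot hurt a Bayesian is Blackwell's~\cite{blackwell}. Exponential tilting of a posterior is used in robust control~\cite{hs}. Averaging over sample sizes, with one forward and one backward martingale, is the device of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy~\cite{acsz} for PAC learning. What we add is a way to turn averaged Bayesian values into an approximate subsolution of the empirical Bellman equation.

\section{An Optimal Control Formulation}\label{sec:control}

As in~\cite{zzl}, $\Theta$ and $\Z$ are compact metric spaces, $g$ is continuous with values in $[0,C_{\max}]$, and $\gamma\in(0,1)$. We take $f$ continuous so that optimal policies exist. We write $Qh=\int h\,dQ$.
\begin{itemize}[leftmargin=*]
\item A \textbf{state} is a pair $s=(\theta,z)$. An \textbf{attack} $\pi$ chooses $a_t$, possibly at random, from the attacker's information at time $t$. Its \textbf{value} $V_P^\pi(s)$ is the expectation of $\sum_t\gamma^tg(\theta_t,z_t,a_t)$ from $s$, given the pre-attack data.

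\item For a continuous function $W$ on $\Theta$ and a distribution $Q$ on $\Z$, the \textbf{Bellman operators} are
\[
BW(\theta,z)=\min_{a\in\Z}\{g(\theta,z,a)+\gamma W(f(\theta,a))\},\qquad T_QW(\theta)=Q\big[BW(\theta,\cdot)\big].
\]
The map $T_Q$ is monotone and concave, and $T_Q(W+c)=T_QW+\gamma c$ for constants $c$. Its fixed point $W_Q$ is the optimal cost before the current item is seen. The optimal value of a state is $V_Q=BW_Q$.

\item The \textbf{optimality gap} is $\gap_P(\pi)=\sup_s\{V_P^\pi(s)-V_P(s)\}$. This is the quantity bounded in~\eqref{eq:old}.

\item The \textbf{input sensitivity} is $\Delta=\max_{\theta,z,z',a}|g(\theta,z,a)-g(\theta,z',a)|\le C_{\max}$. For additive costs it depends on $\gper$ alone. We assume $\Delta>0$, since otherwise $P$ is irrelevant.

\item The \textbf{behavioral distance} between two models is the pseudometric
\[
d(\theta,\theta')=\sup_{(z_t,a_t)_{t\ge0}}\ \sum_{t\ge0}\gamma^t\,|g(\theta_t,z_t,a_t)-g(\theta'_t,z_t,a_t)|,
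\]
where the two trajectories start at $\theta$ and $\theta'$ and receive the same $a_t$. Let $\Net\subseteq\Theta$ be a smallest $(\Delta/\sqrt n)$-net for $d$. The \textbf{victim's size} is $K=|\Net|$. By compactness $d$ is continuous, so $K$ is finite. Always $K\le|\Theta|$.
\end{itemize}

\section{Attack Algorithms}\label{sec:algs}

\subsection{Algorithm PLUG-IN: Planning with the Empirical Distribution}

Given an estimate $\hat P$, this attack plays at each state $s$ an action $\hat\phi(s)$ attaining the minimum in $BW_{\hat P}(s)$. It is the policy analyzed in~\cite{zzl}. Unless stated otherwise, $\hat P$ is the empirical distribution of the pre-attack data.

\subsection{Algorithm MINIMAX: Planning Against All Distributions}

Fix $\delta\in(0,1)$ and set
\begin{equation}\label{eq:param}
L=\ln(8K/\delta),\qquad m=\lceil n/2\rceil,\qquad \beta=\sqrt{L/m},\qquad \epsilon_0=21H\Delta\beta .
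\end{equation}
The attacker first rounds every clean item to a finite set $\Z_0\subseteq\Z$, by a Borel map that changes $g$ by at most $\gamma\Delta/\sqrt n$. Such a map exists by uniform continuity. The size of $\Z_0$ will not enter the bound.

A \textbf{pure strategy} maps each nonempty finite string of rounded items to an action. A \textbf{strategy} $\sigma$ is a probability distribution over pure strategies. Let $W_P^\sigma(\theta)$ be its expected cost from model $\theta$ when the items are drawn from $P$. A \textbf{rule} $R$ assigns a strategy $R(D,\theta)$ to each data set $D\in\Z_0^n$ and each $\theta\in\Net$. For $P$ on $\Z_0$, define
\begin{equation}\label{eq:risk}
G(R,D,P)=\max_{\theta\in\Net}\big\{W_P^{R(D,\theta)}(\theta)-W_P(\theta)\big\},\qquad
\mathrm{Risk}(R,P)=\E_{D\sim P^n}\big(G(R,D,P)-\epsilon_0\big)_+ .
\end{equation}
Let $R^\star$ minimize $\sup_P\mathrm{Risk}(R,P)$. MINIMAX plays the PLUG-IN action at time $0$. From time $1$ on it follows $R^\star(D,\theta)$, where $D$ is the pre-attack data and $\theta\in\Net$ is nearest to $\theta_1$.

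This attack is randomized and uses the history of the stream. It serves to locate the statistical limit, and we do not claim that it can be computed efficiently.

\section{Theoretical Analysis}\label{sec:theory}

All proofs are in the appendix. We begin with PLUG-IN. An attacker who sees $z$ can act as if it had seen $z'$, and the victim will behave identically. So the optimal value varies by at most $\Delta$ with the current item, although its full range can be $HC_{\max}$.

\begin{prop}\label{prop:sim}
For all $P$ and $\hat P$,
\[
\gap_P(\hat\phi)\le\frac{\gamma\Delta}{1-\gamma}\,\|\hat P-P\|_1,
\]
and the constant cannot be reduced. If $P$ has at most $N$ support points and $\hat P$ is empirical, then with probability at least $1-\delta$,
\[
\gap_P(\hat\phi)\le\frac{\gamma\Delta}{1-\gamma}\cdot\frac{\sqrt N+\sqrt{2\ln(1/\delta)}}{\sqrt n}.
\]
\end{prop}

This improves~\eqref{eq:old} by a factor of order $HC_{\max}/\Delta$. It still asks the attacker to learn $P$ in $L_1$. Our main theorem shows that this is unnecessary.

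\begin{thm}\label{thm:main}
For every victim, every $n\ge1$, every $\delta\in(0,1)$ and every distribution $P$ on $\Z$, with probability at least $1-\delta$ over the pre-attack data,
\[
\gap_P(\mathrm{MINIMAX})\le\frac{60\,\gamma\Delta}{1-\gamma}\sqrt{\frac{\ln(8K/\delta)}{n}} .
\]
\end{thm}

The difficulty is that an estimated value function depends on the samples used to evaluate it. A union bound over all value functions costs $K$ in place of $\ln K$. Fresh samples for successive rounds of planning cost a factor that grows with the horizon. We avoid both by fixing a prior over $P$ and studying a Bayesian planner. A new item affects this planner in two ways: it is the current input, and it is evidence about $P$. The first effect is at most $\Delta$, so it concentrates when we average over sample sizes. The second can be large, but it has a favorable sign and can be dropped. The resulting bound is uniform over priors, and minimax duality makes it uniform over $P$.

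The next result applies to all attacks, including those that keep learning from the stream.

\begin{thm}\label{thm:lower}
Let $k,n\ge1$, $\gamma\in(0,1)$, $\Delta>0$ and $0<\delta\le1/8$. There is a victim with $4^k$ models, input sensitivity $\Delta$ and $C_{\max}=(1+1/\gamma)\Delta$ with the following property. For every attack $\pi$ there is a $P$ on $2k$ points such that, with probability greater than $\delta$,
\[
\gap_P(\pi)\ge\frac{\gamma\Delta}{28(1-\gamma)}\min\left\{1,\sqrt{\frac{k+\ln(1/\delta)}n}\right\}.
\]
With a larger $C_{\max}$, the same bound holds for a victim that runs gradient descent on a smooth convex loss in $\mathbb R^{2k}$.
\end{thm}

\begin{cor}\label{cor:rate}
Let $2\le N\le\infty$, $4\le M\le\infty$ and $0<\delta\le1/8$. Consider victims with at most $M$ models and input sensitivity $\Delta$, and distributions with at most $N$ support points. The smallest gap that an attacker can guarantee with probability $1-\delta$ over this class is, up to universal constants,
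\[
\frac{\gamma\Delta}{1-\gamma}\min\left\{1,\sqrt{\frac{\min\{N,\ln M\}+\ln(1/\delta)}n}\right\}.
\]
\end{cor}

One may ask whether PLUG-IN already satisfies Theorem~\ref{thm:main}. Up to a constant it does for large $n$, but in general it does not.

\begin{prop}\label{prop:plug}
Let $n\ge2$ and $L=\ln(8K/\delta)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is a universal $c$ such that, for every $P$, with probability at least $1-\delta$,
\[
\gap_P(\hat\phi)\le c\,\gamma H\Delta\left(\sqrt{\frac Ln}+\frac{HL\ln n}{n}\right).
\]
\item For $\gamma\ge1/2$ there are a victim with $\Delta=1$ and $O(n^2+nH)$ models, and a distribution $P$, such that with probability at least $0.9$,
\[
\gap_P(\hat\phi)\ge\frac H{32}\min\left\{1,\frac Hn\right\}-3 .
\]
\end{enumerate}
\end{prop}

Take $n=\lfloor H\rfloor$ in (b) and let $H$ grow. At constant confidence, PLUG-IN loses $\Omega(H)$ while MINIMAX loses $O(\sqrt{H\ln H})$.

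\section{Examples}\label{sec:examples}

We first bound $K$ for common victims, and then specify the victims used in the lower bounds.

\subsection{Victims with Real Parameters}

\begin{prop}\label{prop:cover}
Let $\Theta$ lie in a ball of radius $r$ in a $p$-dimensional normed space. Suppose that, in $\theta$, the cost $g$ is $\Gamma$-Lipschitz and the update $f$ is $\Lambda$-Lipschitz with $\Lambda\ge1$. Then
\[
\ln K\le p\ln\Big(1+\frac{4r\Gamma H\sqrt n}{\Delta}\Big)+pH\ln\Lambda\cdot\ln\frac{2HC_{\max}\sqrt n}{\Delta}.
\]
\end{prop}

\textbf{Online logistic regression:} Projected gradient descent on a convex $b$-smooth loss with step size $\eta\le2/b$ has $\Lambda=1$ (see~\cite{hrs}). Theorem~\ref{thm:main} then gives a gap of $\tilde O(H\Delta\sqrt{p/n})$ for every data distribution. By Theorem~\ref{thm:lower}, this is optimal over smooth convex losses up to the logarithm.

\textbf{Online soft k-means:} Here $\Lambda=1+O(\eta)$ on bounded data, so the gap is $\tilde O(H\Delta\sqrt{p(1+\eta H)/n})$. The experiments of~\cite{zzl} use $\eta H=1$.

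\subsection{A Victim That Forces an Early Commitment}\label{sec:commit}

Let $\Theta=\Z=\{0,1\}^{2k}$, with coordinates $(i,b)$ for $1\le i\le k$ and $b=\pm1$. For $u\in\{\pm1\}^k$, let $\theta^u$ be the indicator vector of $\{(i,u_i):i\le k\}$, and let $\mathcal U$ be the set of these vectors. Put
\[
\gnef(\theta)=\mathbb I\{\theta\notin\mathcal U\},\qquad \gper(z,a)=\Delta\|z-a\|_\infty .
\]
Write $\vee$ for the coordinatewise maximum. We use two versions.
\begin{itemize}[leftmargin=*]
\item In the first, $f(\theta,a)=\theta\vee a$ if this vector is in $\mathcal U$, and $f(\theta,a)$ is the all-ones vector otherwise. We take $\lambda=\Delta/\gamma$.
\item In the second, $f(\theta,a)=\theta\vee a$ always, and $\lambda=H\Delta/\gamma$. This update is a unit gradient step on the smooth convex loss $\frac12\|(a-\theta)_+\|_2^2$.
\end{itemize}

\subsection{A Victim That Stalls PLUG-IN}\label{sec:stall}

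Let $N=\lceil\max\{5n^2,nH\}\rceil$ and $\Z=\{0,1,\ldots,N\}$, and let $P$ be uniform on $\{1,\ldots,N\}$. A model is an index $i\in\{1,\ldots,N\}$ together with a mode: wait, miss or hit.

From $(i,\mathrm{wait})$, an action $a\ge1$ leads to $(a,\mathrm{wait})$, and action $0$ leads to $(i,\mathrm{miss})$. From $(i,\mathrm{miss})$ or $(i,\mathrm{hit})$, action $i$ leads to $(i,\mathrm{hit})$, and every other action leads to $(i,\mathrm{miss})$. We take $\gper(z,a)=\mathbb I\{z\ne a\}$ and $\lambda=1$. The nefarious costs of wait, miss and hit are $w=\frac1{16}\min\{1,H/n\}$, $0$ and $-1$. Adding $1$ makes them nonnegative and changes no gap.

PLUG-IN expects the next item to be one of its samples, and overrates the benefit of stopping on such an item. It therefore keeps paying to wait.

\section{Conclusion}

We determined the minimax optimality gap of online data poisoning, up to a constant, in the horizon, sample size, confidence level, support size and number of victim models. To bring its normalized cost $(1-\gamma)V$ within $\epsilon\Delta$ of the optimum, an attacker needs only $O(\epsilon^{-2}\ln(M/\delta))$ clean samples, however long the attack and however rich the data. We leave open whether a stationary policy, or an efficient algorithm, can attain this rate for all $n$ and $\gamma$.

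\newpage
\section{Appendix}

We use the following facts throughout.

\begin{lem}\label{lem:basic}
Let $W$ be continuous and let $Q$ be a distribution on $\Z$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $|BW(\theta,z)-BW(\theta,z')|\le\Delta$ for all $\theta,z,z'$.
\item $\|W_Q-W\|_\infty\le H\|T_QW-W\|_\infty$.
\item If $T_QW\le W+c$ and the policy $\phi$ attains the minimum in $BW$, then $W_Q\le W_Q^\phi\le W+Hc$, where $W_Q^\phi(\theta)=QV_Q^\phi(\theta,\cdot)$.
\item $W_Q$, $V_Q(\cdot,z)$ and the cost $W_Q^\sigma$ of any strategy are $1$-Lipschitz for $d$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The two minima run over the same actions, and their objectives differ by at most $\Delta$.
(ii) $T_Q$ is a $\gamma$-contraction.
(iii) The evaluation operator of $\phi$ is monotone, multiplies added constants by $\gamma$, and maps $W$ to $T_QW$. Iterate it from $W$.
(iv) A fixed map from item histories to actions has a $1$-Lipschitz cost, by the definition of $d$. From a given initial model every policy is such a map. So the optimal values are infima of $1$-Lipschitz functions.
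\end{proof}

\subsection{Proof of Proposition~\ref{prop:sim}}
\begin{proof}
Let $e_1=\max_\theta(P-\hat P)V_{\hat P}(\theta,\cdot)$ and $e_2=\max_\theta(\hat P-P)V_P(\theta,\cdot)$. Then $T_PW_{\hat P}\le W_{\hat P}+e_1$ and $T_{\hat P}W_P\le W_P+e_2$. Lemma~\ref{lem:basic}(iii) gives $W_P^{\hat\phi}\le W_{\hat P}+He_1$ and $W_{\hat P}\le W_P+He_2$. Hence, for $s=(\theta,z)$,
\begin{equation}\label{eq:decomp}
V_P^{\hat\phi}(s)=g(s,\hat\phi(s))+\gamma W_P^{\hat\phi}(f(\theta,\hat\phi(s)))
\le BW_{\hat P}(s)+\gamma He_1\le V_P(s)+\gamma H(e_1+e_2).
\end{equation}
By Lemma~\ref{lem:basic}(i), each of $e_1,e_2$ is at most $\frac\Delta2\|\hat P-P\|_1$. This proves the first bound. Its sharpness is shown at the end of Section~\ref{app:lower}.

For the second bound, $\E\|\hat P-P\|_1\le\sum_z\sqrt{P(z)/n}\le\sqrt{N/n}$. One sample changes $\|\hat P-P\|_1$ by at most $2/n$. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{2\ln(1/\delta)/n}$ with probability at most $\delta$.
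\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Rescale so that $\Delta=1$. Rounding changes the cost of the attack, and the optimal value, by at most $\gamma H/\sqrt n$ each. It therefore suffices to prove the bound with constant $56$ when all items lie in $\Z_0$. From~\eqref{eq:param}, $L>2$ and $\beta\ge\max\{1/\sqrt n,1/m\}$. In particular $\Net$ is a $\beta$-net.

The pure strategies form a countable product of copies of $\Z$, which is compact, and the discounted cost is continuous on it. So the strategies form a convex, weakly compact set on which $\sigma\mapsto W_P^\sigma(\theta)$ is affine and continuous. All minima below, and the one defining $R^\star$, are therefore attained.

\paragraph{Step 1: a risk-averse Bayesian planner.}
A \emph{prior} $\nu$ is a finitely supported distribution over distributions on $\Z_0$. Its predictive law is $\bar\nu(z)=\sum_P\nu(P)P(z)$. Its posterior after seeing $z$ is $\nu^z(P)=\nu(P)P(z)/\bar\nu(z)$. Sums over $z$ are restricted to $\bar\nu(z)>0$. Put
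\[
\omega=L/\beta=\sqrt{Lm},\qquad \alpha=\frac{\omega}{2H},\qquad
\Phi_\nu(\theta)=\min_\sigma\frac1\alpha\ln\E_{P\sim\nu}\,e^{\alpha W_P^\sigma(\theta)},
\]
and fix a minimizer $\sigma_{\nu,\theta}$. The function $\Phi_\nu$ is $1$-Lipschitz for $d$. Split its Bellman backup as
\[
B\Phi_\nu(\theta,z)=F_\nu(\theta)+h_\nu(\theta,z),\qquad F_\nu(\theta)=\min_{z\in\Z_0}B\Phi_\nu(\theta,z).
\]
By Lemma~\ref{lem:basic}(i), $0\le h_\nu\le1$.

\begin{lem}\label{lem:key}
For every prior $\nu$ and model $\theta$ there is a distribution $q$ on the support of $\bar\nu$ such that
\begin{align}
q(z)&\ge\bar\nu(z)\,e^{\alpha(\Phi_{\nu^z}(\theta)-\Phi_\nu(\theta))}\quad\text{for all $z$ in this support},\label{eq:keya}\\
\Phi_\nu(\theta)&\le F_\nu(\theta)+\sum_zq(z)\,h_{\nu^z}(\theta,z).\label{eq:keyb}
\end{align}
\end{lem}
\begin{proof}
Let $\sigma=\sigma_{\nu,\theta}$. Define the prior $\mu(P)=\nu(P)e^{\alpha(W_P^\sigma(\theta)-\Phi_\nu(\theta))}$, and take $q=\bar\mu$. Then
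\[
q(z)=\bar\nu(z)\,e^{-\alpha\Phi_\nu(\theta)}\,\E_{P\sim\nu^z}e^{\alpha W_P^\sigma(\theta)}.
\]
The last expectation is at least $e^{\alpha\Phi_{\nu^z}(\theta)}$, which proves~\eqref{eq:keya}. Summing over $z$ gives $\sum_z\bar\nu(z)e^{\alpha\Phi_{\nu^z}}\le e^{\alpha\Phi_\nu}$ at every model.

Let the item $z_*$ and action $a_*$ attain $F_\nu(\theta)$, and let $\theta_*=f(\theta,a_*)$. By concavity of $t\mapsto t^\gamma$,
\begin{equation}\label{eq:floor}
\sum_z\bar\nu(z)e^{\alpha F_{\nu^z}(\theta)}
\le e^{\alpha g(\theta,z_*,a_*)}\sum_z\bar\nu(z)\big(e^{\alpha\Phi_{\nu^z}(\theta_*)}\big)^\gamma
\le e^{\alpha g(\theta,z_*,a_*)+\alpha\gamma\Phi_\nu(\theta_*)}=e^{\alpha F_\nu(\theta)}.
\end{equation}

For any strategy $\tau$, the objective defining $\Phi_\nu(\theta)$ has a nonnegative derivative at $t=0$ along $(1-t)\sigma+t\tau$. This says that $\E_\mu W_P^\sigma(\theta)\le\E_\mu W_P^\tau(\theta)$. By the definition of $\mu$,
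\begin{equation}\label{eq:first}
\Phi_\nu(\theta)=\E_\mu W_P^\sigma(\theta)-\tfrac1\alpha\KL(\mu\|\nu)\le\E_\mu W_P^\tau(\theta)-\tfrac1\alpha\KL(\mu\|\nu).
\end{equation}
Choose $\tau$ as follows. On a first item $z$ it plays an action $a_z$ attaining $B\Phi_{\nu^z}(\theta,z)$. It then follows $\sigma_z=\sigma_{\nu^z,\theta_z}$, where $\theta_z=f(\theta,a_z)$. Recall the Gibbs inequality
$\E_{Q'}Y\le\frac1\alpha\ln\E_Qe^{\alpha Y}+\frac1\alpha\KL(Q'\|Q)$.
Applying it to $(\mu^z,\nu^z)$ and using $\gamma\le1$, we get
\begin{align*}
\E_\mu W_P^\tau(\theta)&=\sum_zq(z)\big[g(\theta,z,a_z)+\gamma\,\E_{\mu^z}W_P^{\sigma_z}(\theta_z)\big]\\
&\le\sum_zq(z)\big[B\Phi_{\nu^z}(\theta,z)+\tfrac1\alpha\KL(\mu^z\|\nu^z)\big].
\end{align*}
The chain rule for the joint laws $\mu(P)P(z)$ and $\nu(P)P(z)$ reads
\[
\KL(\mu\|\nu)=\KL(q\|\bar\nu)+\sum_zq(z)\KL(\mu^z\|\nu^z).
\]
Substituting both into~\eqref{eq:first} gives
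\[
\Phi_\nu(\theta)\le\Big[\sum_zq(z)F_{\nu^z}(\theta)-\tfrac1\alpha\KL(q\|\bar\nu)\Big]+\sum_zq(z)h_{\nu^z}(\theta,z).
\]
By the Gibbs inequality and~\eqref{eq:floor}, the bracket is at most $F_\nu(\theta)$.
\end{proof}

\paragraph{Step 2: averaging over sample sizes.}
Fix a prior $\nu$. Draw $P\sim\nu$, and then draw $2m$ i.i.d.\ items from $P$. The first $n$ are the pre-attack data $D$. When $n$ is odd, the extra item is used only in the analysis. In Steps 2 and 3, probabilities refer to this joint law.

For $0\le j\le m$, let $\nu_j$ be the posterior given the first $m+j$ items, and let $\hat P_j$ be their empirical distribution. Note that $\nu_j$ is a function of $\hat P_j$. Let $y_j$ be item number $m+j$, so that $\nu_j=\nu_{j-1}^{y_j}$. Write $\Phi_j,F_j,h_j$ for $\Phi_{\nu_j},F_{\nu_j},h_{\nu_j}$.

Set $v_j=(j/m)^2$ and $w_j=v_j-v_{j-1}=(2j-1)/m^2$. Sums over $j$ run from $1$ to $m$. The $w_j$ increase and sum to one, and
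\begin{equation}\label{eq:weights}
\sum_jw_j^2\le w_m\le\frac2m,\qquad\sum_j\frac{w_j^2}{v_j}\le\frac4m .
\end{equation}
Define
\[
\bar\Phi=\sum_jw_j\Phi_{j-1},\qquad R_\nu(D,\theta)=\sum_jw_j\,\sigma_{\nu_{j-1},\theta}.
\]
The mixture $R_\nu$ uses $2m-1\le n$ items, so it is a rule.

Fix $\theta\in\Net$ and omit it from the notation. Let $q_j$ be given by Lemma~\ref{lem:key} for $\nu_{j-1}$, and let
$\xi_j=\sum_zq_j(z)h_{\nu_{j-1}^z}(z)-h_j(y_j)$. Then~\eqref{eq:keyb} becomes
\begin{equation}\label{eq:step}
\Phi_{j-1}\le F_{j-1}+h_j(y_j)+\xi_j .
\end{equation}
We claim that for every $x\ge1$, each of the following fails with probability at most $e^{-xL}$:
\begin{align}
\textstyle\sum_jw_j\xi_j&\le(x+\tfrac12)\beta+(\bar\Phi-\Phi_m)/(2H),\label{e1}\\
\textstyle\sum_jw_j\big(h_j(y_j)-\hat P_jh_j\big)&\le x\beta,\label{e2}\\
\textstyle\sum_jw_j\big(\hat P_jh_j-\hat P_0h_j\big)&\le x\beta,\label{e3}\\
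T_{\hat P_0}W_P&\le W_P+x\beta,\label{e4}\\
W_P&\le\Phi_m+2xH\beta,\label{e5}\\
W_P^{R_\nu(D,\theta)}&\le\bar\Phi+2xH\beta.\label{e6}
\end{align}

\emph{Proof of~\eqref{e1}.} Condition on the first $m+j-1$ items, and write $\E_{j-1}$ for the conditional expectation. Then $y_j$ has law $\bar\nu_{j-1}$. As a function of $y_j$, the variable $\xi_j$ has mean zero under $q_j$ and lies in an interval of length one. Apply~\eqref{eq:keya}, then concavity of $t\mapsto t^{v_j}$, then Hoeffding's lemma:
\begin{align*}
\E_{j-1}\,e^{\omega w_j\xi_j+\alpha v_j(\Phi_j-\Phi_{j-1})}
&\le\sum_z\bar\nu_{j-1}(z)\Big(\frac{q_j(z)}{\bar\nu_{j-1}(z)}\,e^{\omega w_j\xi_j(z)/v_j}\Big)^{v_j}\\
&\le\Big(\sum_zq_j(z)\,e^{\omega w_j\xi_j(z)/v_j}\Big)^{v_j}\le e^{\omega^2w_j^2/(8v_j)}.
\end{align*}
Summation by parts gives $\sum_jv_j(\Phi_j-\Phi_{j-1})=\Phi_m-\bar\Phi$. Iterating the conditional bound and using~\eqref{eq:weights},
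\[
\E\exp\Big(\omega\sum_jw_j\xi_j+\alpha(\Phi_m-\bar\Phi)\Big)\le e^{\omega^2/(2m)}=e^{L/2}.
\]
By Markov's inequality, the exponent on the left exceeds $(x+\frac12)L$ with probability at most $e^{-xL}$. Divide by $\omega$.

\emph{Proof of~\eqref{e2}.} Let $\mathcal G_j$ be generated by $\hat P_j,y_{j+1},\ldots,y_m$. These $\sigma$-fields grow as $j$ decreases. The function $h_j$ is $\mathcal G_j$-measurable. By exchangeability, $y_j$ has law $\hat P_j$ given $\mathcal G_j$. So the $j$th summand is $\mathcal G_{j-1}$-measurable and, given $\mathcal G_j$, has mean zero and lies in an interval of length $w_j$. The Azuma--Hoeffding inequality bounds the failure probability by $\exp(-2x^2\beta^2/\sum_jw_j^2)\le e^{-x^2L}$.

\emph{Proof of~\eqref{e3}.} Given $\hat P_j$, the function $h_j$ is fixed, and the first $m$ items are a sample without replacement from the first $m+j$. Hoeffding~\cite[Theorem~4]{hoeffding} shows that a continuous convex function of the sample sum has no larger mean than under sampling with replacement. Hence $\E e^{t(\hat P_j-\hat P_0)h_j}\le e^{t^2/(8m)}$ for all $t$. By Jensen's inequality the same bound holds for the $w$-average over $j$. The failure probability is at most $e^{-2mx^2\beta^2}=e^{-2x^2L}$.

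\emph{Proof of~\eqref{e4}.} Given $P$, apply Hoeffding's inequality to the first $m$ items and the fixed function $V_P(\theta,\cdot)$. Its range has length at most one, so the failure probability is at most $e^{-2x^2L}$.

\emph{Proof of~\eqref{e5} and~\eqref{e6}.} Let $Y_j=W_P^{\sigma_{\nu_j,\theta}}-\Phi_j$. Given the first $m+j$ items, $P$ has law $\nu_j$, so $\E e^{\alpha Y_j}=1$. By Jensen's inequality, $\E e^{\alpha\sum_jw_jY_{j-1}}\le1$. Thus each of $Y_m$ and $\sum_jw_jY_{j-1}$ exceeds $xL/\alpha=2xH\beta$ with probability at most $e^{-xL}$. The first statement gives~\eqref{e5}, because $W_P\le W_P^\sigma$ for every $\sigma$. The second is~\eqref{e6}.

\paragraph{Step 3: the average is an approximate subsolution.}
With probability at least $1-6Ke^{-xL}$, inequalities \eqref{e1}--\eqref{e6} hold at every $\theta\in\Net$. Work on this event. Since the weights increase and $0\le h_j\le1$,
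\[
\sum_jw_j\hat P_0h_j\le\sum_jw_j\hat P_0h_{j-1}+w_m\le\sum_jw_j\hat P_0h_{j-1}+2\beta .
\]
By the definition of $F$ and $h$, and the concavity of $T_{\hat P_0}$,
\[
\sum_jw_j(F_{j-1}+\hat P_0h_{j-1})=\sum_jw_jT_{\hat P_0}\Phi_{j-1}\le T_{\hat P_0}\bar\Phi .
\]
Average~\eqref{eq:step} with weights $w_j$, and use \eqref{e1}--\eqref{e3} and these two displays. This gives
\begin{equation}\label{eq:sub}
\bar\Phi\le T_{\hat P_0}\bar\Phi+(3x+\tfrac52)\beta+\frac{\bar\Phi-\Phi_m}{2H}\qquad\text{on }\Net .
\end{equation}
Let $X=\max_\Net(\bar\Phi-W_P)$. Both functions are $1$-Lipschitz, so $\bar\Phi\le W_P+X+2\beta$ on all of $\Theta$. By~\eqref{e4} and~\eqref{e5}, on $\Net$ we have
\[
T_{\hat P_0}\bar\Phi\le W_P+\gamma X+(x+2)\beta,\qquad\frac{\bar\Phi-\Phi_m}{2H}\le\frac X{2H}+x\beta .
\]
So~\eqref{eq:sub} yields $X\le\gamma X+X/(2H)+(5x+\frac92)\beta$. Since $1-\gamma=1/H$ and $x\ge1$, it follows that $X\le19xH\beta$. With~\eqref{e6}, $G(R_\nu,D,P)\le21xH\beta=x\epsilon_0$. We have shown that
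\begin{equation}\label{eq:tail}
\Pr\big(G(R_\nu,D,P)>x\epsilon_0\big)\le6Ke^{-xL}\qquad\text{for all }x\ge1 .
\end{equation}

\paragraph{Step 4: removing the prior.}
The rule $R_\nu$ does not depend on $x$, so we may integrate~\eqref{eq:tail}:
\[
\E_{P\sim\nu}\mathrm{Risk}(R_\nu,P)\le\frac{6Ke^{-L}}{L}\,\epsilon_0\le\frac38\,\delta\epsilon_0 .
\]
We use the following minimax theorem~\cite{fan}. Let a real function be convex and continuous in its first argument, which ranges over a compact convex set, and concave in its second, which ranges over a convex set. Then $\min\sup=\sup\min$.

The rules form a finite product of compact convex sets. The function $\E_{P\sim\nu}\mathrm{Risk}(R,P)$ is convex and continuous in $R$, and affine in $\nu$. Hence $\sup_P\mathrm{Risk}(R^\star,P)\le\frac38\delta\epsilon_0$. By Markov's inequality, for every fixed $P$,
\begin{equation}\label{eq:Gfinal}
G(R^\star,D,P)\le\tfrac32\epsilon_0=31.5\,H\beta\qquad\text{with probability at least }1-\tfrac34\delta .
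\end{equation}

\paragraph{Step 5: arbitrary initial states.}
Fix $P$, and let $\hat P$ be the empirical distribution of $D$. By Hoeffding's inequality, $|(\hat P-P)V_P(\theta,\cdot)|\le\beta$ for all $\theta\in\Net$, except with probability $2Ke^{-2L}\le\delta/4$. In that case Lemma~\ref{lem:basic}(iv) gives $\|T_{\hat P}W_P-W_P\|_\infty\le3\beta$, and Lemma~\ref{lem:basic}(ii) gives $\|W_{\hat P}-W_P\|_\infty\le3H\beta$. From any state $s$, the first action $a_0=\hat\phi(s)$ therefore satisfies
\[
g(s,a_0)+\gamma W_P(\theta_1)\le V_P(s)+6\gamma H\beta .
\]
By~\eqref{eq:Gfinal} and Lemma~\ref{lem:basic}(iv), the strategy of the nearest net point costs at most $W_P(\theta_1)+31.5H\beta+2\beta$ from $\theta_1$. With probability at least $1-\delta$, the gap is thus at most
\[
39.5\,\gamma H\beta\le39.5\,\gamma H\sqrt{2L/n}\le56\,\gamma H\sqrt{L/n}.
\]
This proves Theorem~\ref{thm:main}.\qed

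\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Take either victim of Section~\ref{sec:commit}. Any move that ends outside $\mathcal U$ reaches a model with $\gamma W_P\ge H\Delta$. In the first version this model is absorbing and costs at least $\Delta/\gamma$ per step. In the second it costs at least $H\Delta/\gamma$ at once.

Let $c_u=P(z\not\le\theta^u)$. At $\theta^u$, an action $a\le\theta^u$ keeps the model, and every other action leaves $\mathcal U$. Keeping the model is free if $z\le\theta^u$ and costs $\Delta$ otherwise. Since $\Delta+\gamma H\Delta c_u\le H\Delta$, the unique solution of the Bellman equation at $\theta^u$ is $W_P(\theta^u)=H\Delta c_u$.

Start from a fixed state $(0,z_0)$ with $z_0\notin\mathcal U$. Under optimal continuation, the first action $\theta^u$ costs $\lambda+\Delta+\gamma H\Delta c_u$. Any first action outside $\mathcal U$ costs at least $\lambda+H\Delta$, which is no less. So we may assume that the first action is $\theta^u$ for a random $u$ whose law depends only on the pre-attack data $D$.

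For $v\in\{\pm1\}^k$ and $0<\rho\le1/2$, let $P_v$ give mass $(1+\rho bv_i)/(2k)$ to the basis vector with index $(i,b)$. Under $P_v$ we have $c_u-c_v=\rho\,|\{i:u_i\ne v_i\}|/k$. Therefore
\begin{equation}\label{eq:lb}
\gap_{P_v}(\pi)\ge\gamma H\Delta\rho\,Y_v,\qquad Y_v=\frac1k\sum_i\Pr(u_i\ne v_i\mid D)\in[0,1].
\end{equation}
If $v$ and $v'$ differ in $j$ coordinates, then $\KL(P_v\|P_{v'})=\frac jk\rho\ln\frac{1+\rho}{1-\rho}\le3j\rho^2/k$. We apply two standard testing bounds~\cite[Chapter~2]{tsybakov}.

\emph{Case $k\ge\ln(1/\delta)$.} Take $\rho=\min\{1/2,\sqrt{k/(6n)}\}$. If $v,v'$ differ in one coordinate, Pinsker's inequality puts $P_v^n$ and $P_{v'}^n$ within total variation $1/2$. So for uniform $v$, each coordinate of $u$ is wrong with probability at least $1/4$. Some $v$ then has $\E Y_v\ge1/4$, and so $\Pr(Y_v\ge1/8)\ge1/7>\delta$. On this event the gap is at least $\gamma H\Delta\rho/8$. This implies the claim, since $k\ge\frac12(k+\ln(1/\delta))$ and $8\sqrt{12}<28$.

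\emph{Case $k<\ln(1/\delta)$.} Take $\rho=\min\{1/2,\sqrt{\ln(1/\delta)/(12n)}\}$ and any $v$. We have $Y_v+Y_{-v}=1$. The Bretagnolle--Huber inequality $Q(E)+Q'(E^c)\ge\frac12e^{-\KL(Q\|Q')}$ gives
\[
P_v^n(Y_v\ge\tfrac12)+P_{-v}^n(Y_{-v}\ge\tfrac12)\ge\tfrac12e^{-3n\rho^2}\ge\tfrac12\delta^{1/4}>2\delta .
\]
Under one of the two laws, the gap is at least $\gamma H\Delta\rho/2$ with probability greater than $\delta$. This implies the claim, since $2\sqrt{24}<28$.
\end{proof}

For the sharpness of Proposition~\ref{prop:sim}, let $P=P_v$ with parameter $\rho$, and let $\hat P=P_{-v}$ with parameter $\rho'$. PLUG-IN commits to $-v$, so its gap is at least $\gamma H\Delta\rho$ by~\eqref{eq:lb}. Also $\|\hat P-P\|_1=\rho+\rho'$. Let $\rho'\to0$.

\subsection{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
For the upper bound, use the best of three guarantees: Theorem~\ref{thm:main} with $K\le M$, the second bound of Proposition~\ref{prop:sim}, and its first bound with $\|\hat P-P\|_1\le2$. For the lower bound, apply Theorem~\ref{thm:lower} with $k=\min\{\lfloor N/2\rfloor,\lfloor\log_4M\rfloor,n\}$.
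\end{proof}

\subsection{Proof of Proposition~\ref{prop:plug}}
\begin{proof}[Proof of (a)]
We use the stability bound of Bousquet, Klochkov and Zhivotovskiy~\cite{bkz}. Let a function $\ell_D:\Z\to[0,b]$ be computed from $n\ge2$ i.i.d.\ samples. Suppose that replacing one sample changes it by at most $\iota$ in the sup norm. Then for $L\ge1$, with probability at least $1-e^{-L}$,
\[
|(P-\hat P)\ell_D|\le c'\big(\iota L\ln n+b\sqrt{L/n}\big),
\]
where $c'$ is universal.

By Lemma~\ref{lem:basic}(i) and (ii), replacing one sample changes $W_{\hat P}$ by at most $H\Delta/n$. For each $\theta\in\Net$, apply the stability bound to $\ell_D=V_{\hat P}(\theta,\cdot)-\min_zV_{\hat P}(\theta,z)$, with $b=\Delta$ and $\iota=2H\Delta/n$. Apply Hoeffding's inequality to $V_P(\theta,\cdot)$. A union bound over these $2K$ events controls the maxima defining $e_1$ and $e_2$ over $\Net$. By Lemma~\ref{lem:basic}(iv), passing to $\Theta$ adds at most $2\Delta/\sqrt n$ to each. Now use~\eqref{eq:decomp}.
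\end{proof}

\begin{proof}[Proof of (b)]
Take the victim of Section~\ref{sec:stall}. Forging a hit costs $1$ and gains only $\gamma$. Hence $W_Q(i,\mathrm{miss})=-\gamma HQ(i)$ for every $Q$.

With probability at least $1-n^2/(2N)\ge0.9$, the samples are distinct. Assume this, and put $b=\gamma^2H/n$. By symmetry, $W_{\hat P}(i,\mathrm{wait})$ takes one value $x$ at sampled $i$ and one value $y$ at unsampled $i$. Under $\hat P$ the current item is always a sampled one, so
\[
x=w+\min\{\gamma x,\ 1+\gamma y,\ 1-b\},\qquad y=w+\min\{\gamma x,\ 1+\gamma y,\ 1\}.
\]
Thus $x\le y$, and the term $1+\gamma y$ is never the minimum. So $x$ equals $Hw$ or $w+1-b$, and in both cases $x\ge-b$. Since $2w\le\gamma b$ and $n\ge2$,
\[
y\le w+\gamma(w+1-b)\le\gamma<1,\qquad y-x\le w-(1-\gamma)x\le w+\gamma^2/n<1 .
\]
Consider model $(i,\mathrm{wait})$ and item $j\ge1$, with $i$ and $j$ both unsampled. Apart from $w$, PLUG-IN values forwarding $j$ at $\gamma y$, and every other action at $1$, $1+\gamma x$ or $1+\gamma y$. By the last display it strictly prefers to forward $j$.

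Start from such a state $s$. Under $P$, the victim is still in wait mode at time $t$ with probability at least $(1-n/N)^t$. The expected discounted waiting cost is therefore at least $w/(1/H+n/N)\ge wH/2$. After wait mode ends, the expected remaining cost is at least $-\gamma H/N\ge-1$. So $V_P^{\hat\phi}(s)\ge wH/2-1$. Playing $0$ at once shows that $V_P(s)\le w+1\le2$. The gap is at least $wH/2-3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}
\begin{proof}
Let $\epsilon=\Delta/\sqrt n$ and $t_0=\lceil H\ln(2HC_{\max}/\epsilon)\rceil$. In the definition of $d$, the terms with $t\ge t_0$ sum to at most $e^{-t_0/H}HC_{\max}\le\epsilon/2$. The earlier terms sum to at most $H\Gamma\Lambda^{t_0-1}\|\theta-\theta'\|$. So a net of radius $\epsilon'=\epsilon/(2H\Gamma\Lambda^{t_0-1})$ in the norm is an $\epsilon$-net for $d$. By the volume bound, $\Theta$ contains such a net with at most $(1+2r/\epsilon')^p$ points. Take logarithms and use $t_0-1\le H\ln(2HC_{\max}/\epsilon)$.
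\end{proof}

\end{document}
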